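# A SHORT CONVERGENCE PROOF FOR STOCHASTIC APPROXIMATION IN MONTE CARLO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Glynn's (1986) theorem that a finite-difference algorithm converges almost surely to the minimizer of a ratio of expectations depending on one real parameter. We assume bounded second moments, continuously differentiable means, a nonvanishing denominator, a unique stationary point which is the minimizer, and a subset of Glynn's conditions on the gains. The proof consists of an algebraic identity, the convergence theorem for square-integrable martingales, and a backward induction. The same argument treats Glynn's two algorithms for finite Markov chains. For the likelihood ratio algorithm, we also require that positive transition probabilities stay positive at the ends of the parameter interval. Glynn's proof uses this condition without stating it, and we show that the algorithm can diverge without it.

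## 1. INTRODUCTION

The purpose of this paper is to simplify the convergence theory of the Monte Carlo optimization algorithms in Glynn (1986). The main result there, Theorem 2.14, concerns a finite-difference method for minimizing the steady-state mean of a regenerative process. Its proof bounds the bias by Taylor's formula, controls the noise by a martingale inequality, shows by a quasimartingale argument that the iterates are bounded, and then invokes a differential equation theorem from Metivier and Priouret (1984).

In Section 2, we obtain that theorem, under weaker hypotheses, from two observations. First, the mean of the estimator is exactly a positive multiple of the derivative of the objective at a nearby point, so no bias has to be estimated. Second, once the noise is subtracted, the direction of a late step can be read from the point where the step *ends*. An induction backward in time then makes any nonconvergent path eventually monotone, which leads at once to a contradiction. The complete argument is in Appendix 1.

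Section 3 specializes the result to Markov chains. Section 4 turns to the likelihood ratio algorithm, whose convergence theorem (Theorem 4.9 of Glynn (1986)) is false as printed. We prove the version that the original proof requires, and determine what remains true under the printed hypotheses. Section 5 is a brief summary.

## 2. MINIMIZING A REGENERATIVE RATIO

The steady-state mean of a regenerative process is the expected cost of a cycle divided by the expected length of a cycle (see Smith (1955)). Accordingly, let $\Lambda=(-\pi/2,\pi/2)$, and suppose that a random pair $(Y(\theta),\tau(\theta))$ can be simulated for each $\theta\in\Lambda$. Put

$$u(\theta)=EY(\theta),\qquad \ell(\theta)=E\tau(\theta),\qquad \alpha(\theta)=u(\theta)/\ell(\theta).$$

We wish to minimize $\alpha$, under the following assumptions:

(2.1) $u$ and $\ell$ are continuously differentiable on $\Lambda$, and $\ell$ has no zero.

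(2.2) $\alpha'$ vanishes at exactly one point $\theta^*\in\Lambda$, and $\theta^*$ minimizes $\alpha$.

(2.3) $K=\sup_{\theta\in\Lambda}E\,(Y^2(\theta)+\tau^2(\theta))<\infty$.

The algorithm works with the variable $\lambda=\tan\theta$. Write $U,L,A$ for the compositions of $u,\ell,\alpha$ with $\arctan$, and let $\lambda^*=\tan\theta^*$. A continuous function without zeros on an interval has constant sign there. Applying this to $L$, and to $A'$ on each side of the minimizer, gives

$$L(x)L(y)>0,\qquad \operatorname{sign}A'(x)=\operatorname{sign}(x-\lambda^*)\qquad(x,y\in\mathbb R). \tag{2.4}$$

The gains $a_n$ and increments $c_n$ are positive constants such that

$$c_n\to0,\qquad \sum_n a_n=\infty,\qquad \sum_n a_n^2/c_n^2<\infty. \tag{2.5}$$

Glynn's algorithm is as follows.

1. Fix $\lambda_0\in\mathbb R$.
2. Given the past, draw a pair $(Y,\tau)$ at the parameter $\arctan\lambda_n$. Independently, draw a pair $(\hat Y,\hat\tau)$ at $\arctan(\lambda_n+c_{n+1})$.
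3. Put $\eta_{n+1}=(\hat Y\tau-Y\hat\tau)/c_{n+1}$.
4. Put $\lambda_{n+1}=\lambda_n-a_{n+1}\eta_{n+1}$, and return to Step 2.

Since $U=LA$, the mean of the numerator in Step 3 factors:

$$U(\lambda+c)L(\lambda)-U(\lambda)L(\lambda+c)=L(\lambda)L(\lambda+c)\,[A(\lambda+c)-A(\lambda)]. \tag{2.6}$$

This identity takes the place of Taylor's formula.

**(2.7) THEOREM.** *If (2.1)–(2.3) and (2.5) hold, then $\lambda_n\to\lambda^*$ a.s.*

The proof is in Appendix 1. This result contains Theorem 2.14 of Glynn (1986), which assumes in addition that $u$ and $\ell$ are twice continuously differentiable, that they and their first two derivatives are bounded, that $c_n$ decreases, and that $\sum a_nc_n<\infty$. For example, $a_n=1/n$ and $c_n=1/\log(n+1)$ are now allowed.

Several of our ideas are classical. Separating off a convergent noise series, and excluding a wrong limit by means of $\sum a_n=\infty$, go back to Blum (1954). For the ordinary procedure of Kiefer and Wolfowitz (1952) in one dimension, it has long been known that one can work with the sign of the mean difference and dispense with $\sum a_nc_n<\infty$; see Blum (1954), Burkholder (1956) and Dvoretzky (1956). Identity (2.6) brings the ratio estimator within reach of these ideas. What we offer as new is the short argument in Step 3 of Appendix 1. It is a relative of the classical last-exit arguments, but we have not seen it in this form.

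We know of three routes to Glynn's theorem that are shorter than the original one.

- Blum's method shows in turn that the iterates cannot escape to infinity, cannot oscillate, and cannot have a wrong limit.
- The method of Gladyshev (1965) and Robbins and Siegmund (1971) derives a recursive inequality for $(\lambda_n-\lambda^*)^2$, bounds the contribution of the bias, converts the inequality into a supermartingale, and then identifies the limit.
- Dvoretzky's theorem requires comparison sequences that control overshoot and bound the drift from below. Its proof by Derman and Sacks (1959), which Vajjha et al. (2022) selected for formalization as the shortest, adds a Borel–Cantelli argument and an analysis of a recursive inequality.

Our proof has no bias bound, Lyapunov function, comparison sequence, overshoot case or separate proof of boundedness. One implication, iterated backward, does the work of all of them. It is in this sense that we claim it is simpler.

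## 3. FINITE DIFFERENCES FOR MARKOV CHAINS

Let $P(\theta)$ be a transition matrix on a set $S$ of $d$ states, and let $f(\theta,k)$ be the cost of a visit to state $k$. The objective $\alpha(\theta)$ is now the stationary mean cost. We assume:

(3.1) $P(\theta)$ is irreducible for each $\theta\in\Lambda$.

(3.2) $P$ and $f$ are continuously differentiable on $[-\pi/2,\pi/2]$.

Fix a state $i$, and let $P_\theta$, $E_\theta$ refer to the chain $X$ with matrix $P(\theta)$ and $X_0=i$. One cycle produces

$$T=\inf\{n\ge1:X_n=i\},\qquad Y=\sum_{k=0}^{T-1}f(\theta,X_k).$$

The regenerative ratio formula gives $\alpha=u/\ell$, with $u(\theta)=E_\theta Y$ and $\ell(\theta)=E_\theta T\ge1$.

**ALGORITHM A.** Run the algorithm of Section 2 with the cycle variables $(Y,T)$, using $a_n=1/n$ and $c_n=n^{-1/4}$. Report $\theta_n=\arctan\lambda_n$.

(Step 3 of the original listing has the increment $n^{1/4}$, a misprint for $n^{-1/4}$. In both of Glynn's listings, we count the gains from $n=1$.) The remaining hypothesis is:

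(3.3) $P(\theta,k,i)>0$ for all $k\in S$ and $\theta\in[-\pi/2,\pi/2]$.

**(3.4) THEOREM.** *If (2.2) and (3.1)–(3.3) hold, then Algorithm A satisfies $\theta_n\to\theta^*$ a.s.*

This is Theorem 3.8 of Glynn (1986), with one derivative in place of two. Appendix 2 contains the proof.

## 4. THE LIKELIHOOD RATIO ALGORITHM

Glynn's second method estimates derivatives directly. We retain (3.1) and (3.2), and replace (3.3) by:

(4.1) The set $\Gamma=\{(j,k):P(\theta,j,k)>0\}$ is the same for all $\theta\in\Lambda$.

With primes denoting derivatives in $\theta$, a cycle then also produces

$$W=\sum_{k=0}^{T-1}\frac{P'(\theta,X_k,X_{k+1})}{P(\theta,X_k,X_{k+1})},\qquad D=\sum_{k=0}^{T-1}f'(\theta,X_k)+YW,\qquad G=TW.$$

**ALGORITHM B.**

1. Fix $\theta_0\in\Lambda$, and put $\lambda_0=\tan\theta_0$.
2. Given the past, simulate two independent cycles at $\theta_n$, obtaining $(Y,T,D,G)$ and $(\hat Y,\hat T,\hat D,\hat G)$.
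3. Put
$$\eta_{n+1}=\frac{D\hat T+\hat DT-G\hat Y-\hat GY}{2(1+\lambda_n^2)}.$$
4. Put $\lambda_{n+1}=\lambda_n-\eta_{n+1}/(n+1)$ and $\theta_{n+1}=\arctan\lambda_{n+1}$, and return to Step 2.

Theorem 4.9 of Glynn (1986) asserts convergence under (2.2), (3.1), (3.2) and (4.1). Its proof begins by claiming that $\inf_{\theta\in\Lambda}P(\theta,j,k)>0$ for $(j,k)\in\Gamma$. Because $\Lambda$ is open, this does not follow from the hypotheses. Given them, it is equivalent to the further condition:

(4.2) $P(\pm\pi/2,j,k)>0$ for all $(j,k)\in\Gamma$.

Marbach and Tsitsiklis (2001) likewise impose their recurrence assumption on the closure of the family of transition matrices.

**(4.3) THEOREM.** *Assume (2.2), (3.1), (3.2) and (4.1), and let $\theta_n$ be generated by Algorithm B.*

*(a) On the event $\{\sup_n|\theta_n|<\pi/2\}$, we have $\theta_n\to\theta^*$ a.s.*

*(b) If (4.2) also holds, then $\theta_n\to\theta^*$ a.s.*

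*(c) Condition (4.2) cannot be omitted from (b). There are a two-state model satisfying the other assumptions and a starting point for which $|\theta_n|\to\pi/2$ with probability at least $1/2$.*

We prove this in Appendix 3.

## 5. CONCLUSION

Glynn's finite-difference theorem follows from the sign of the mean step, one martingale convergence theorem, and a backward induction. The induction also handles the likelihood ratio algorithm, once the endpoint condition (4.2) is supplied. The argument depends on the ordering of the real line, so it is confined, like the original theorems, to a scalar parameter.

## APPENDIX 1: PROOF OF THEOREM 2.7

We use one result from martingale theory (Williams (1991), Section 12.1): *if $d_n$ are martingale differences and $\sum Ed_n^2<\infty$, then $\sum d_n$ converges a.s.*

**Step 1: two moments.** Let $\mathcal F_n$ be the history of the first $n$ iterations, and let $g_n=E[\eta_{n+1}\mid\mathcal F_n]$. By independence, (2.6) and the mean value theorem,

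$$g_n=L(\lambda_n)L(\lambda_n+c_{n+1})\,A'(\xi_n)\quad\text{for some }\xi_n\in[\lambda_n,\lambda_n+c_{n+1}]. \tag{A.1}$$

By (2.4), $g_n$ has the sign of $\xi_n-\lambda^*$. Also, $(\hat Y\tau-Y\hat\tau)^2\le(\hat Y^2+\hat\tau^2)(Y^2+\tau^2)$, so $E\eta_n^2\le K^2/c_n^2$. Hence $\sum E(a_n\eta_n)^2<\infty$.

**Step 2: the noise.** It follows that $\sum(a_n\eta_n)^2<\infty$ a.s., and that the martingale differences $a_{n+1}(\eta_{n+1}-g_n)$ have summable variances. Thus, almost surely,

$$a_n\eta_n\to0\qquad\text{and}\qquad\sum_n a_{n+1}(\eta_{n+1}-g_n)\ \text{converges}. \tag{A.2}$$

**Step 3: backward induction.** Fix a sample path satisfying (A.2). Put

$$r_n=\sum_{k\ge n}a_{k+1}(\eta_{k+1}-g_k),\qquad y_n=\lambda_n-r_n.$$

Since $r_n\to0$, it suffices to show that $y_n\to\lambda^*$. From the recursion,

$$y_n=y_{n+1}+a_{n+1}g_n,\qquad \xi_n-y_{n+1}=(\xi_n-\lambda_n)+a_{n+1}\eta_{n+1}+r_{n+1}\to0.$$

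Suppose that, for some $\varepsilon>0$, we have $y_n>\lambda^*+\varepsilon$ infinitely often. Choose $N$ so that $|\xi_n-y_{n+1}|<\varepsilon$ for all $n\ge N$. For such $n$,

$$y_{n+1}>\lambda^*+\varepsilon\ \Longrightarrow\ \xi_n>\lambda^*\ \Longrightarrow\ g_n>0\ \Longrightarrow\ y_n>y_{n+1}.$$

Iterating this backward from arbitrarily large indices gives

$$y_N>y_{N+1}>y_{N+2}>\cdots>\lambda^*+\varepsilon.$$

So $y_n$ decreases to a limit $x>\lambda^*$. Then $\lambda_n\to x$ and $\xi_n\to x$, and (A.1) gives $g_n\to L(x)^2A'(x)>0$. But $\sum_{n\ge N}a_{n+1}g_n=y_N-x$ is finite, which contradicts $\sum a_n=\infty$.

Reversing the inequalities shows in the same way that $y_n<\lambda^*-\varepsilon$ only finitely often. Hence $y_n\to\lambda^*$. ∎

## APPENDIX 2: PROOF OF THEOREM 3.4

The gains of Algorithm A satisfy (2.5), so we need only verify (2.1) and (2.3).

By (3.2), (3.3) and compactness, there is a $\delta>0$ with $P(\theta,k,i)\ge\delta$ for all $\theta$ and $k$. Therefore $P_\theta\{T>n\}\le(1-\delta)^n$. Since $|Y|\le T\max|f|$, condition (2.3) follows.

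Let $Q(\theta)$ be $P(\theta)$ with column $i$ replaced by zeros. Its row sums are at most $1-\delta$, and

$$u(\theta)=\sum_{n\ge0}E_\theta[f(\theta,X_n);\,T>n]=\sum_{n\ge0}\big(Q(\theta)^nf(\theta)\big)(i)=\big((I-Q(\theta))^{-1}f(\theta)\big)(i).$$

By Cramer's rule, $u$ is continuously differentiable. Taking $f\equiv1$ gives the same for $\ell$, and $\ell\ge1$. Thus (2.1) holds, and Theorem 2.7 applies. ∎

## APPENDIX 3: PROOF OF THEOREM 4.3

Let $J$ be a compact subinterval of $\Lambda$. If (4.2) holds, we also allow $J=[-\pi/2,\pi/2]$. In either case, there is a $p>0$ such that $P(\theta,j,k)\ge p$ for $\theta\in J$ and $(j,k)\in\Gamma$.

**Moments.** By irreducibility, every state leads to $i$ along a path in $\Gamma$ of length between $1$ and $d$. Hence $P_\theta\{T>md\}\le(1-p^d)^m$ on $J$, and

$$M=\sup_{\theta\in J}E_\theta T^4<\infty.$$

By (3.2), there is a constant $C$ such that $|Y|$, $T$, $|D|$ and $|G|$ are all at most $CT^2$ for $\theta\in J$. It follows that

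$$E[\eta_{n+1}^2\mid\mathcal F_n]\le4C^4M^2\quad\text{when }\theta_n\in J. \tag{A.3}$$

**Means.** The function $u_m(\theta)=E_\theta[Y;\,T\le m]$ is a finite sum, over cycles along $\Gamma$, of the probability of the cycle times its cost. The logarithmic derivative of that probability is $W$. The product rule therefore shows that $u_m$ is continuously differentiable, with

$$u_m'(\theta)=E_\theta[D;\,T\le m].$$

Both $|u_m-u|$ and $|u_m'-E_\theta D|$ are at most $CE_\theta[T^2;\,T>m]\le CM/m^2$ on $J$. By uniform convergence on each such $J$, the function $u$ is continuously differentiable on $\Lambda$, with $u'=E_\theta D$. Taking $f\equiv1$ gives the same for $\ell$, with $\ell'=E_\theta G$.

Thus (2.1) holds, and with it (2.4). Since the two cycles are independent, the mean of $\eta_{n+1}$ given the past is

$$g_n=\frac{u'(\theta_n)\ell(\theta_n)-u(\theta_n)\ell'(\theta_n)}{1+\lambda_n^2}=L(\lambda_n)^2A'(\lambda_n).$$

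This is (A.1) with $c_{n+1}=0$ and $\xi_n=\lambda_n$.

**Parts (a) and (b).** By (A.3), Step 2 of Appendix 1 applies to the variables $\eta_{n+1}\mathbf 1\{\theta_n\in J\}$, with $a_n=1/n$. Hence (A.2) holds a.s. on the event that $\theta_n\in J$ for all $n$. Step 3 concerns a single path and does not need $c_n>0$, so it gives $\theta_n\to\theta^*$ a.s. on this event. For (a), let $J$ run through a sequence of compact intervals increasing to $\Lambda$. For (b), take $J=[-\pi/2,\pi/2]$.

**Part (c).** Let $S=\{1,2\}$, $i=1$, and

$$P(\theta)=\begin{pmatrix}0&1\\ q(\theta)&1-q(\theta)\end{pmatrix},\qquad q(\theta)=\tfrac12\cos^4\theta,\qquad f(\theta,1)=f(\theta,2)=\tfrac12\theta^2.$$

Then $\alpha(\theta)=\theta^2/2$, and (2.2), (3.1), (3.2) and (4.1) hold with $\theta^*=0$.

Here $Y=\frac12\theta^2T$ and $D=\theta T+\frac12\theta^2TW$, so the terms involving $W$ and $\hat W$ cancel in Step 3 of Algorithm B. Writing $w_n=1+\lambda_n^2$, we get

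$$\eta_{n+1}=\theta_nT\hat T/w_n,\qquad q(\theta_n)=1/(2w_n^2).$$

Start at $\lambda_0=4$, and suppose that $|\lambda_n|\ge2^{n+2}$. Since $T-1$ is geometric on $\{1,2,\dots\}$ with parameter $q(\theta_n)$,

$$P\{T\le w_n^{3/2}\mid\mathcal F_n\}\le w_n^{3/2}q(\theta_n)\le\frac1{2|\lambda_n|}.$$

So, with conditional probability at least $1-2^{-n-2}$, both $T$ and $\hat T$ exceed $w_n^{3/2}$. In that case, since $|\theta_n|>3/4$ and $|\lambda_n|^3\ge4(n+1)$,

$$\frac{|\eta_{n+1}|}{n+1}\ge\frac{3\lambda_n^4}{4(n+1)}\ge3|\lambda_n|,$$

and therefore $|\lambda_{n+1}|\ge2|\lambda_n|\ge2^{n+3}$.

Consequently, $|\lambda_n|\ge2^{n+2}$ for all $n$ with probability at least $1-\sum_{n\ge0}2^{-n-2}=1/2$. On this event, $|\theta_n|\to\pi/2$. ∎
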